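\documentclass[12pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\by}{\boldsymbol{y}}
\newcommand{\lb}{\mbox{\textsc{lb}}}
\newcommand{\opt}{\mbox{\textsc{opt}}}
\newcommand{\blk}{\textsc{block}}
\newcommand{\refine}{\textsc{refine}}
\newcommand{\vote}{\textsc{vote}}
\newcommand{\scO}{\mathcal{O}}

\begin{document}

\title{Active Learning on Trees:\\ The Price of Not Knowing the Cutsize}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study active learning on an $n$-node tree with adversarial binary labels. A
learner that does not know the cutsize is compared, at every cutsize, with the
best set of $Q$ queries and the best predictor for that cutsize. Cesa-Bianchi,
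Gentile, Vitale and Zappella showed that $8Q$ queries keep the number of mistakes
within a factor $10$ of this benchmark. We determine the trade-off between these
two constants. A ratio independent of the tree is achievable with $q\ge1$ queries
if and only if $q\ge 2Q-2$, and for $Q\ge3$ ratio $4$ is achieved at the threshold.
From the threshold on, the optimal ratio for deterministic query selection is
$2+\Theta\bigl((1+1/Q)^{-q}\bigr)$, with absolute constants. In particular, $8Q$
queries give a ratio below $2.09$. With randomized selection,
$\scO(Q/\varepsilon+\varepsilon^{-3}\log n)$ queries give ratio $1+\varepsilon$,
and $\Omega(\log n)$ queries are necessary for any fixed ratio below $2$. Our
algorithms are efficient and nonadaptive, while the impossibility results also
hold for adaptive learners.
\end{abstract}

\section{Introduction}\label{s:intro}
In graph-based active learning, a learner chooses a few nodes of a known graph,
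observes their binary labels, and classifies all the other nodes. The difficulty
of a labeling is measured by its cutsize, the number of edges whose endpoints
disagree. The cutsize is rarely known in advance, and yet the right place for the
queries depends on it.

A small example shows the problem. Take a star with $M^2$ leaves and join its
center to the centers of three stars with $M$ leaves each. Allow three queries.
If the cutsize is at most one, querying the three outer centers leaves $\scO(1)$
mistakes, whereas neglecting an outer star costs $\Omega(M)$. If the cutsize may
be three, querying the inner center leaves $\scO(M)$ mistakes, whereas neglecting
the inner star costs $\Omega(M^2)$. A learner that must do well in both cases
needs a fourth query. We ask how many extra queries, and how many extra mistakes,
ignorance of the cutsize costs in general.

The closest earlier work is by Cesa-Bianchi, Gentile, Vitale and
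Zappella~\cite{cgvz10}. Let $\lb(L,K)$ be the minimax number of mistakes when the
query set is $L$ and the cutsize is at most $K$. Their main
result~\cite[Theorem~7]{cgvz10} is a learner with $q$ queries whose worst-case
number $m(K)$ of mistakes satisfies, on every tree and for every $K$,
\begin{equation}\label{e:old}
m(K)\le 10\min_{|L|\le q/8}\lb(L,K)~.
\end{equation}
They remark that another predictor allows $q/4$ in place of $q/8$. Later work on
nonadaptive selection has concentrated on the objective $\Psi$ of Guillory and
Bilmes~\cite{gb09,gb11}, which gives a mistake bound of order $K/\Psi(L)$.
Cohen-Addad, Lattanzi and Meierhans~\cite{clm25} optimize $\Psi$ on general
graphs with $\scO(\log n)$ times more queries. John, Meierhans and Probst
Gutenberg~\cite{jmp26} give an $\widetilde{\scO}(\log^{1.5}n)$-approximation with
no extra queries, and an exact algorithm for weighted trees. These results
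optimize the slope of a bound that is linear in $K$. They do not compare the
learner with the minimax value at each $K$, which can be far below that line.
Adaptive strategies, under further assumptions on the labeling, are studied
in~\cite{a07,dnz15}. To our knowledge, the guarantee of~\cite{cgvz10} has not
been improved.

We show that each constant in~(\ref{e:old}) can be lowered towards $2$, and we
find the rate at which one is exchanged for the other. Let $\rho(q,Q)$ be the
best ratio that $q$ deterministically chosen queries can guarantee against query
sets of size $Q$. Our main result (Theorem~\ref{t:main}) says that
$\rho(q,Q)=\infty$ for $q<2Q-2$, and that otherwise
\[
2+\frac1{49}\Bigl(1+\frac1Q\Bigr)^{-q}\le\rho(q,Q)\le
2+110\Bigl(1+\frac1Q\Bigr)^{-q}.
\]
Moreover, $\rho(2Q-2,Q)\le4$ for $Q\ge3$, and the factor $10$ in~(\ref{e:old}) can
be replaced by $2+\frac1{12}$. We also find the exact query threshold when only
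cutsize budgets $K\ge k$ matter: it is $Q+\lfloor(Q-2)/(2k-1)\rfloor$.

The factor $2$ comes from the inability of the learner to tell when it should
hedge its predictions. Random queries remove it. We obtain ratio $1+\varepsilon$,
for all $K$ at once, with $\scO(Q/\varepsilon+\varepsilon^{-3}\log n)$ queries
(Theorem~\ref{t:vote}), and we show that the logarithmic term cannot be avoided
(Theorem~\ref{t:log}).

\section{Preliminaries and basic notation}\label{s:prel}
Let $T=(V,E)$ be a tree with $V=\{1,\dots,n\}$. Given a labeling
$\by\in\{-1,+1\}^n$, a \textbf{$\phi$-edge} is an edge whose endpoints have
different labels, and the cutsize $\Phi(\by)$ is the number of $\phi$-edges. For
$S\subseteq V$, we write $\partial S$ for the set of edges with exactly one
endpoint in $S$, and $T\setminus S$ for the forest left by deleting $S$. We set
$(x)_+=\max\{x,0\}$. The query budgets $q$ and $Q$ are positive integers.

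The benchmark $\lb(L,K)$ is the maximum, over distributions on labelings of
cutsize at most $K$, of the least expected number of mistakes of a predictor that
sees the labels on $L$. Equivalently, it is the worst-case expected number of
mistakes of the best randomized predictor that knows $K$. Put
\[
\opt(Q,K)=\min_{|L|\le Q}\lb(L,K)~.
\]
Note that $\opt(Q,0)=0$. Adding queries cannot increase $\lb$, so for $Q\le n$ we
may take $|L|=Q$ in the minimum.

A \textbf{learner} sees $T$ but is not given $K$. We denote by $m(K)$ the maximum
of its expected number of mistakes over all $\by$ with $\Phi(\by)\le K$. The
labeling is fixed before any random choice of the learner. A learner is
\textbf{adaptive} if its queries may depend on the answers to earlier queries.

\begin{definition}
A learner has \textbf{ratio $c$ against $Q$ queries} on $T$ if
$m(K)\le c\,\opt(Q,K)$ for all integers $K\ge0$. Consider learners that make at
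most $q$ queries, chosen deterministically and possibly adaptively, and whose
predictions may be randomized. Then $\rho(q,Q)$ is the infimum of all $c$ such
that one of these learners has ratio $c$ against $Q$ queries on every tree.
\end{definition}

We use two known facts. First, every connected set $B$ has a \textbf{centroid},
a node whose removal leaves components of size at most $|B|/2$ (see,
e.g.,~\cite[Lemma~1]{cgvz10}). Second, every nonempty $L\subseteq V$ has a
superset $L^+$ with $|L^+|\le2|L|$ such that each component $C$ of
$T\setminus L^+$ has $|\partial C|\in\{1,2\}$~\cite[Section~2 and
Lemma~2]{cgvz10}. These components are called \textbf{1-hinge-trees} and
\textbf{2-hinge-trees}, respectively.

\section{The active learning algorithms}\label{s:algo}
We assume that $n$ exceeds the query budget, since otherwise every node can be
queried. Our three algorithms start from a max-min partition of the tree, a
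classical object~\cite{ps81,fz17}, with a specific way of breaking ties. Root $T$
arbitrarily. The \textbf{key} of a nonempty connected set $X$ is $n|X|+v$, where
$v\in\{1,\dots,n\}$ is the node of $X$ closest to the root. Larger sets have
larger keys, and disjoint sets have different keys.

Given $p$, partition $V$ into $p$ connected \textbf{blocks} so that the least key
is as large as possible. Let $\mu$ be the size of a smallest block. Choose a
centroid of each block as its \textbf{center}, and from now on regard each block
as rooted at its center. The components of a block minus its center are its
\textbf{branches}. Let $F$ be the rooted forest whose trees are all the branches.
Edges between different blocks do not belong to $F$.

\smallskip
\textbf{Algorithm \blk} takes $p=q$, queries the centers, and gives each node the
label of its center. It does not need to know $Q$.

\smallskip
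\textbf{Algorithm \refine} is for $q\ge4Q$. It takes $p=4Q$ and queries the
centers together with a set $A$ of $r=q-4Q$ nodes of $F$. Each node gets the label
of the first queried node on the path from it to its center.

To describe $A$, let $t(v)$ be the size of the subtree of $F$ rooted at $v$, and
for $\lambda\ge0$ put
\[
a_v(\lambda)=1+\sum_{c\text{ child of }v}\min\{t(c),\lambda\}~.
\]
This function is nondecreasing and concave, equals $1$ at $0$, and never exceeds
$t(v)$. We say that $v$ is \textbf{alive} at $\lambda$ if
$a_v(\lambda)\ge2\lambda$. By concavity, the integers at which $v$ is alive form
an interval $\{0,\dots,\sigma_v\}$. Set
\[
\gamma=\frac{Q}{Q+1}~,\qquad
\theta_i=\mu\gamma^i(2-\gamma^i)\quad(i\ge0)~,
\]
so that $\mu=\theta_0>\theta_1>\cdots$. Then $A=\{v_1,\dots,v_r\}$, where $v_i$ is
chosen among the nodes of $F$ not chosen before by the following rules.
\begin{enumerate}
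\item If some such $v$ has $a_v(\lambda)\ge\theta_i$ at an integer
$\lambda\le\sigma_v$, take one for which this happens at the smallest $\lambda$.
\item Otherwise, take one with the largest $\sigma_v$.
\end{enumerate}

\textbf{Algorithm \vote} has an integer parameter $s\ge1$. It takes $p=(4s+6)Q$
and queries the centers. For $g=0,1,\dots$, the $g$-th \textbf{group} is the union
of the branches whose size lies in $\bigl[(1+1/s)^g,(1+1/s)^{g+1}\bigr)$. From
each nonempty group the algorithm queries $16s^2$ independent uniform nodes. If
more than half of them disagree with their own centers, each node of the group
gets the label opposite to that of its center. Otherwise it gets the label of
its center.

\section{Analysis}\label{s:an}
Following~\cite{cgvz10}, we measure a query set by its largest components, here
taken in $F$. For $A\subseteq V$, let $\Upsilon(A,K)$ be the total size of the $K$
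largest components of $F\setminus A$, or of all of them if there are fewer
than $K$. Controlling such sums for all $K$ at once is the theme of all-norm
approximation~\cite{aerw04,gm06}. We begin with two properties of the partition.

\begin{lemma}\label{l:branch}
Every branch $X$ of a block $B$ satisfies $|X|\le\mu$. Moreover, $B\setminus X$ is
connected and $|B\setminus X|\ge|X|$.
\end{lemma}
\begin{proof}
The second statement holds because the center is a centroid. Let $B_0$ be the
unique block of least key, so that $|B_0|=\mu$. Suppose $|X|>\mu$. Then
$B\ne B_0$. Split $B$ into $X$ and $B\setminus X$, and merge $B_0$ with an
adjacent part. We obtain $p$ connected parts whose keys all exceed that of $B_0$,
a contradiction.
\end{proof}

The next lemma adapts~\cite[Lemma~5]{cgvz10} to our prediction rule.

\begin{lemma}\label{l:pred}
We have $m_{\blk}(K)\le\Upsilon(\emptyset,K)$ and
$m_{\refine}(K)\le\Upsilon(A,K)$.
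\end{lemma}
\begin{proof}
Take $A=\emptyset$ for \blk. All nodes of a component $C$ of $F\setminus A$ get
the label of the parent of the top node of $C$. So if $C$ contains a mistake, some
node of $C$ is joined to its parent by a $\phi$-edge. Different components give
different edges.
\end{proof}

\subsection{Lower bounds}
Throughout the rest of Section~\ref{s:an}, $L$ is an arbitrary competing query set
with $|L|=Q$. Define
\[
U(L,K)=\max\bigl\{|S|\,:\,S\subseteq V\setminus L,\ |\partial S|\le2K\bigr\}~.
\]
The following two-point argument extends~\cite[Theorem~4]{cgvz10}.

\begin{lemma}\label{l:two}
$U(L,K)\le2\,\lb(L,K)$.
\end{lemma}
\begin{proof}
Let $S$ attain $U(L,K)$, and split $\partial S$ into sets $E_1,E_2$ of size at
most $K$. Since $T$ is a tree, some labeling has $E_1$ as its set of
$\phi$-edges. Flipping it on $S$ gives a labeling whose set of $\phi$-edges is
$E_2$. The two labelings agree on $L$, so their uniform mixture forces $|S|/2$
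expected mistakes.
\end{proof}

Call a set \textbf{free} if it is nonempty, connected, and disjoint from $L$. For
a free set $X$, let $b(X)$ be the number of components of $T\setminus X$ that
meet $L$.

\begin{lemma}\label{l:free}
Let $X_1,\dots,X_j$ be disjoint free sets.
\begin{itemize}
\item[(a)] If $j+Q-1\le2K$, then $\sum_i|X_i|\le U(L,K)$.
\item[(b)] If $\sum_ib(X_i)\le2K$, then $\sum_i|X_i|\le U(L,K)$.
\item[(c)] $\sum_i\bigl(b(X_i)-2\bigr)_+\le(Q-2)_+$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $S$ be the union of the components of $T\setminus L$ that contain some
$X_i$. After contracting each of them, the edges of $\partial S$ form a forest on
at most $j+Q$ nodes. Hence $|\partial S|\le j+Q-1$.

(b) Enlarge $X_i$ by all components of $T\setminus X_i$ that miss $L$. The enlarged
set misses $L$ and has exactly $b(X_i)$ boundary edges. Let $S$ be the union of the
enlarged sets. Then $|\partial S|\le\sum_ib(X_i)$.

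(c) This is clear for $Q=1$. Otherwise, contract each $X_i$ to a node, and let $H$
be the minimal subtree containing $L$. If $b(X_i)\ge3$, the node $X_i$ lies in $H$
and has degree $b(X_i)$ there. The sum of $(\deg_H v-2)_+$ over the nodes of $H$
equals the number of leaves of $H$ minus two, and all these leaves are in $L$.
\end{proof}

\subsection{Upper bounds}
We first treat small budgets.

\begin{theorem}\label{t:block}
Run \blk\ with $q\ge Q$ queries on any tree.
\begin{itemize}
\item[(a)] For all $K\ge Q-1$ we have $m_{\blk}(K)\le6\,\opt(Q,K)$.
\item[(b)] If $Q\ge3$, $k\ge1$ and $q\ge Q+\bigl\lfloor\frac{Q-2}{2k-1}\bigr\rfloor$,
then $m_{\blk}(K)\le4k\,\opt(Q,K)$ for all $K\ge k$.
\end{itemize}
In particular, \blk\ has ratio $4$ against $Q\ge3$ queries when $q\ge2Q-2$.
\end{theorem}
\begin{proof}
There are no mistakes for $K=0$, so let $K\ge1$. Call the $K$ largest branches
\emph{selected}, and put $U=U(L,K)$. By Lemmas~\ref{l:pred} and~\ref{l:two}, it
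suffices to bound $\Upsilon(\emptyset,K)$ by $3U$ in (a) and by $2kU$ in (b).

\smallskip\noindent
\textsl{Case $K\ge Q-1$.} By Lemma~\ref{l:free}(a), any family of at most $K$
disjoint free sets has total size at most $U$. Call a block \emph{crowded} if it
contains at least two nodes of $L$. Suppose there are $c$ crowded blocks,
containing $Q_2$ nodes of $L$ in all. Then $c\le Q_2/2$, and the number of free
blocks is
\[
e=q-(Q-Q_2)-c\ge Q_2/2~.
\]
The selected branches are of three kinds.
\begin{enumerate}
\item Those that miss $L$. They are free, so their total size is at most $U$.
\item Those that meet $L$ and lie in a block that is not crowded. Each such $X$
contains the only node of $L$ in its block $B$. We replace $X$ by the free set
$B\setminus X$, which is no smaller.
\item Those that meet $L$ and lie in a crowded block. There are at most
$Q_2\le2e$ of them, and none is larger than any free block.
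\end{enumerate}
Replace as many branches of the third kind as possible by distinct free blocks.
Together with the replacements for the second kind, they form a family of at most
$K$ disjoint free sets, of total size at most $U$. At most $\min\{e,K\}$ branches of
the third kind remain. Using the free blocks once more bounds their total size by
$U$. Thus $\Upsilon(\emptyset,K)\le3U$. This proves (a), and also (b) in the
present case when $k\ge2$.

If $k=1$, then $q-Q\ge Q-2\ge\lfloor Q/2\rfloor\ge c$, because $Q\ge3$. So
$e\ge Q_2$, no branch of the third kind remains, and
$\Upsilon(\emptyset,K)\le2U$.

\smallskip\noindent
\textsl{Case $k\le K\le Q-2$.} Let $x$ be the size of a largest branch. Separating
this branch from its block gives $q+1$ disjoint connected sets of size at least
$x$, by Lemma~\ref{l:branch}. Among them we can find $z=q+1-Q$ free sets, and
$z>(Q-2)/(2k-1)$. Let $j=\lceil K/(2k)\rceil$, so that $j\le z$. By
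Lemma~\ref{l:free}(c), the $j$ sets with the smallest values of $b$ satisfy
\[
\sum b(X)\le2j+\frac jz(Q-2)<j(2k+1)~.
\]
We check that $j(2k+1)-1\le2K$. For $j=1$ this is $k\le K$. For $j\ge2$ we have
$K\ge2k(j-1)+1$, and hence $2K-j(2k+1)+1\ge(2k-1)(j-2)+1>0$.
Lemma~\ref{l:free}(b) now gives $U\ge jx$. Therefore
$\Upsilon(\emptyset,K)\le Kx\le2kU$.
\end{proof}

We turn to \refine. For $Z\subseteq V$ and $\lambda\ge0$, let
$f_\lambda(Z)=\sum_C(|C|-\lambda)_+$, where $C$ ranges over the components of
$F\setminus Z$. We use the elementary inequality (see~\cite{ot03})
\begin{equation}\label{e:topk}
\Upsilon(Z,K)\le K\lambda+f_\lambda(Z)~.
\end{equation}
It is an equality when $\lambda$ is the size of the $K$-th largest component, taken
to be $0$ if there are fewer than $K$ components.

For a node $v$ of $F$, let $w_\lambda(v)=(a_v(\lambda)-\lambda)_+$, and let
$w_\lambda(Z)$ be the sum of these weights over the nodes of $Z$ in $F$. If every
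node sends one unit of flow towards its center through edges of capacity
$\lambda$, then $w_\lambda(v)$ is the overflow at $v$. Related flow problems are
used for $\Psi$ in~\cite{clm25,jmp26}. The point here is that the weights make
$f_\lambda$ almost additive.

\begin{lemma}\label{l:overflow}
For all $Z\subseteq V$ and $\lambda\ge0$ we have
$f_\lambda(Z)\le w_\lambda(V)-w_\lambda(Z)\le f_\lambda(Z)+\lambda|Z|$.
\end{lemma}
\begin{proof}
If some child $c$ of $v$ has $t(c)\ge\lambda$, then both $a_v(\lambda)$ and $t(v)$
exceed $\lambda$. Otherwise they are equal. In both cases
$w_\lambda(v)=a_v(\lambda)-\min\{t(v),\lambda\}$. Let $C$ be a component of
$F\setminus Z$ with top node $u$, and let $Z_C$ be the set of nodes of $Z$ whose
parent in $F$ lies in $C$. Summing over $C$ telescopes to
\[
w_\lambda(C)=|C|-\min\{t(u),\lambda\}+\sum_{c\in Z_C}\min\{t(c),\lambda\}~.
\]
Since $w_\lambda(C)\ge0$ and $|C|\le t(u)$, it follows that
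$(|C|-\lambda)_+\le w_\lambda(C)\le(|C|-\lambda)_+ +\lambda|Z_C|$. The sets $Z_C$
are disjoint, so summing over $C$ finishes the proof.
\end{proof}

The next lemma is the main step. It says that the single set $A$ collects almost
as much weight as any $Q$ nodes, at all scales $\lambda$ simultaneously.

\begin{lemma}\label{l:scales}
For every integer $\lambda\ge0$, the set $A$ chosen by \refine\ satisfies
\[
w_\lambda(L)\le w_\lambda(A)+Q\lambda+2Q\mu\gamma^r~.
\]
\end{lemma}
\begin{proof}
We first record two properties of the thresholds. For all $j\ge0$,
\begin{equation}\label{e:theta}
\sum_{i>j}\theta_i\le2Q\mu\gamma^j
\qquad\text{and}\qquad
\sum_{i=j+1}^{2j+2Q}\theta_i\ge Q\theta_j~.
\end{equation}
The first follows from $\sum_{i>j}\gamma^i=Q\gamma^j$. For the second, note that
$\sum_{i>j}\gamma^{2i}=\frac{Q^2}{2Q+1}\gamma^{2j}\le\frac Q2\gamma^{2j}$, so
$\sum_{i>j}\theta_i\ge Q\mu\bigl(2\gamma^j-\frac12\gamma^{2j}\bigr)$. Since
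$\gamma^Q\le\frac12$, the terms with $i>2j+2Q$ add up to at most
$\frac12Q\mu\gamma^{2j}$. Subtracting gives the claim.

Let $v$ maximize $a_v(\lambda)$ over the nodes of $F$ outside $A$, and put
$x=a_v(\lambda)$. Such nodes exist because $n>q$, and $x\le\mu$ by
Lemma~\ref{l:branch}. If $x<2\lambda$, then $w_\lambda(L\setminus A)\le Q\lambda$
and we are done. So assume that $v$ is alive at $\lambda$. Let $j$ be the number of
indices $i\in\{1,\dots,r\}$ with $\theta_i>x$. Then $x\le\theta_j$, also when
$j=0$. The node $v$ was available at every step of the selection, and we compare
each $v_i$ with it.
\begin{itemize}
\item Let $j<i\le r$. Then $a_v(\lambda)\ge\theta_i$ and $\lambda\le\sigma_v$. So
rule~1 was used, and $v_i$ reached $\theta_i$ no later than at $\lambda$. Hence
$w_\lambda(v_i)\ge\ell_i:=(\theta_i-\lambda)_+$.
\item Let $1\le i\le j$. We claim that $v_i$ is alive at $\lambda$. If rule~2 was
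used, then $\sigma_{v_i}\ge\sigma_v\ge\lambda$. If rule~1 was used, then
$a_{v_i}(\tau)\ge\theta_i$ for some $\tau\le\sigma_{v_i}$. The claim is immediate
if $\tau\ge\lambda$, and otherwise $a_{v_i}(\lambda)\ge\theta_i>x\ge2\lambda$.
Hence $w_\lambda(v_i)\ge\ell_i:=\lambda$.
\end{itemize}
Every $\ell_i$ is at most $x-\lambda$, and so is the weight of every node outside
$A$. Therefore
\begin{align*}
w_\lambda(L)-w_\lambda(A)
&=w_\lambda(L\setminus A)-w_\lambda(A\setminus L)\\
&\le|L\setminus A|(x-\lambda)-\Bigl(\sum_{i=1}^r\ell_i-|L\cap A|(x-\lambda)\Bigr)
\le Q(\theta_j-\lambda)-\sum_{i=1}^r\ell_i~.
\end{align*}
Finally, by~(\ref{e:theta}),
\[
\sum_{i=1}^r\ell_i\ge
j\lambda+\sum_{i=j+1}^{2j+2Q}(\theta_i-\lambda)-\sum_{i>r}\theta_i
\ge Q\theta_j-2Q\lambda-2Q\mu\gamma^r~.
\]
Combining the last two displays proves the lemma.
\end{proof}

\begin{theorem}\label{t:refine}
For all trees, all $q\ge4Q$ and all $K\ge0$,
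\[
m_{\refine}(K)\le
\Bigl(2+\tfrac43\bigl(1+\tfrac1Q\bigr)^{-(q-4Q)}\Bigr)\opt(Q,K)~.
\]
For $q\ge8Q$ the ratio is at most $2+\frac1{12}$.
\end{theorem}
\begin{proof}
At least $3Q$ of the $4Q$ blocks are free. We claim that $U(L,K)\ge K\mu$ for
$K\le3Q$. For $K\ge Q$, apply Lemma~\ref{l:free}(a) to any $K$ free blocks. For
$K<Q$, Lemma~\ref{l:free}(c) shows that at least $2Q$ free blocks have $b\le2$,
and we apply Lemma~\ref{l:free}(b) to $K$ of them. Since $\Upsilon(A,K)\le K\mu$,
Lemmas~\ref{l:pred} and~\ref{l:two} give ratio $2$ for $K\le3Q$.

Now let $K>3Q$, and note that $U(L,K)\ge U(L,3Q)\ge3Q\mu$. Let $\lambda$ be the size
of the $(K+2Q)$-th largest component of $F\setminus L$, or $0$ if there is none.
Lemmas~\ref{l:overflow} and~\ref{l:scales} give
$f_\lambda(A)\le f_\lambda(L)+2Q\lambda+2Q\mu\gamma^r$. By~(\ref{e:topk}),
\[
\Upsilon(A,K)\le(K+2Q)\lambda+f_\lambda(L)+2Q\mu\gamma^r
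=\Upsilon(L,K+2Q)+2Q\mu\gamma^r~.
\]
The components of $F\setminus L$ are disjoint free sets, and $(K+2Q)+Q-1\le2K$. So
$\Upsilon(L,K+2Q)\le U(L,K)$ by Lemma~\ref{l:free}(a). We conclude that
$\Upsilon(A,K)\le\bigl(1+\frac23\gamma^r\bigr)U(L,K)$, and apply
Lemmas~\ref{l:pred} and~\ref{l:two}. The last statement follows from
$\gamma^{4Q}\le\frac1{16}$.
\end{proof}

\subsection{Random queries}\label{s:rand}
With a few more blocks, the benchmark at cutsize $K$ accounts for $2K$ branches
rather than $K$.

\begin{lemma}\label{l:2k}
If $p=(4s+6)Q$, then $\Upsilon(\emptyset,2K)\le(1+1/s)\,U(L,K)$ for all $K\ge0$.
\end{lemma}
\begin{proof}
Let $1\le K\le sQ$. It suffices to show $U(L,K)\ge2K\mu$. At least
$p-2Q\ge4(K+Q)$ blocks miss $L^+$, and each of them lies inside a hinge-tree. Call a
hinge-tree \emph{loaded} if it contains a block. If there are $2K$ loaded
1-hinge-trees, their union proves the bound. Otherwise there are fewer than
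$2K+2Q$ loaded hinge-trees, because the 2-hinge-trees correspond to the edges of a
forest on $L^+$. The loaded hinge-trees then contain more than two blocks on
average. So the $K$ containing the most blocks (all of them, if there are fewer)
contain at least $2K$ blocks. Their union has at most $2K$ boundary edges.

Let $K>sQ$. From the $2K$ largest branches we can discard at most $Q$, including all
those that meet $L$, so that at most $2K-Q$ remain. Lemmas~\ref{l:branch}
and~\ref{l:free}(a) give $\Upsilon(\emptyset,2K)\le U(L,K)+Q\mu$. Applying
Lemma~\ref{l:free}(a) to $sQ$ free blocks gives $Q\mu\le U(L,K)/s$.
\end{proof}

\begin{theorem}\label{t:vote}
Let $0<\varepsilon\le1$ and $s=\lceil7/\varepsilon\rceil$. On every tree, \vote\
makes $\scO(Q/\varepsilon+\varepsilon^{-3}\log n)$ nonadaptive queries and satisfies
$m_{\vote}(K)\le(1+\varepsilon)\opt(Q,K)$ for all $K\ge0$.
\end{theorem}
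\begin{proof}
There are at most $1+2s\ln n$ nonempty groups, which gives the number of queries.
Fix $\by$ with $\Phi(\by)\le K$. Suppose group $g$ has $M_g$ nodes, of which $D_g$
disagree with their centers, and that these lie in $K_g$ branches. As in
Lemma~\ref{l:pred}, $\sum_gK_g\le K$.

We claim that $\min\{D_g,M_g-D_g\}$ is at most $\frac12(1+1/s)$ times the total
size of the $2K_g$ largest branches of the group. If the group has at most $2K_g$
branches, this total is $M_g$ and the claim is clear. Otherwise it holds because
$D_g$ is at most $K_g$ times the largest branch size in the group, and sizes within
a group differ by a factor of at most $1+1/s$. Summing over the groups,
\[
\sum_g\min\{D_g,M_g-D_g\}\le\tfrac12(1+1/s)\,\Upsilon(\emptyset,2K)~.
\]

Next we use the standard estimate for a majority vote, familiar from nearest
neighbor rules~\cite{dgl96}. Fix a group, let $e=\min\{D_g,M_g-D_g\}/M_g$, and let
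$\hat e$ be the sample frequency of the minority type. The expected fraction of
mistakes in the group is at most $e+(1-2e)\Pr(\hat e\ge\frac12)$, and $\hat e$ has
variance $e(1-e)/(16s^2)$. If $e<\frac14$, Chebyshev's inequality bounds the second
term by $8e/(16s^2)\le e/s$. If $e\ge\frac14$, Markov's inequality bounds it by
$2\,\mathbb{E}|\hat e-e|\le1/(4s)\le e/s$. With Lemma~\ref{l:2k} we get
\begin{equation}\label{e:vote}
m_{\vote}(K)\le\tfrac12(1+1/s)^3\,U(L,K)~.
\end{equation}
Now use Lemma~\ref{l:two} and $(1+1/s)^3\le1+7/s$.
\end{proof}

The competitor may be allowed to randomize its queries too.

\begin{corollary}\label{c:rand}
For $0<\varepsilon\le1$ there is a nonadaptive learner with
$\scO(Q/\varepsilon^2+\varepsilon^{-3}\log n)$ queries such that, on every tree
and for every $K$, its $m(K)$ is at most $1+\varepsilon$ times that of any
randomized nonadaptive algorithm that knows $K$ and makes at most $Q$ queries.
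\end{corollary}
\begin{proof}
Run \vote\ with $s=\lceil15/\varepsilon\rceil$ and with $4sQ$ in place of $Q$. Let
the \emph{mass} of a node be the probability that the competitor queries it. Scan
$T$ in postorder. Whenever the remaining subtree of the current node has mass
greater than $1/(4s)$, put that node in $L$ and detach the subtree. This selects at
most $4sQ$ nodes, and we pad $L$ to this size. Every component of $T\setminus L$
has mass at most $1/(4s)$.

Let $S$ attain $U(L,K)$. Its connected components have disjoint boundaries. Group
them into \emph{units} by pairing those with an odd number of boundary edges and
leaving the others alone. At most one unit has an odd boundary. Take a labeling
whose $\phi$-edges consist of half the boundary of each unit, rounded down, and
flip each unit independently with probability $\frac12$. The cutsize is always at
most $\lceil|\partial S|/2\rceil\le K$. With probability at least $1-1/(2s)$ a given
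unit receives no query, and then its flip is independent of what the competitor
observes. The competitor therefore makes at least
$\frac12\bigl(1-\frac1{2s}\bigr)|S|\ge\frac12(1+1/s)^{-1}U(L,K)$ expected mistakes.
By~(\ref{e:vote}), the ratio is at most $(1+1/s)^4\le1+15/s$.
\end{proof}

\section{On the optimality of the trade-off}\label{s:opt}
We now prove limitations that hold regardless of running time. The first
generalizes the example in the introduction, and shows that the budget in
Theorem~\ref{t:block}(b) cannot be lowered by even one query.

\begin{theorem}\label{t:threshold}
Fix $Q\ge2$, $k\ge1$ and $q<Q+\bigl\lfloor\frac{Q-2}{2k-1}\bigr\rfloor$. There are
arbitrarily large trees on which every learner with $q$ queries, even randomized
and adaptive, has $m(K)/\opt(Q,K)=\Omega(\sqrt n)$ for some $K\ge k$. The implied
constant depends only on $Q$ and $k$.
\end{theorem}
\begin{proof}
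Let $I=\lfloor(Q-2)/(2k-1)\rfloor$ and $N=Q+I$. We build a skeleton tree with $I$
inner and $Q$ outer nodes. If $I\ge1$, the inner nodes form a path, and the outer
nodes are attached to it as leaves so that every inner node has degree at least
$2k+1$. This is possible because $(2k-1)I+2\le Q$. If $I=0$, the skeleton is a path
of outer nodes, and then $k\ge2$ or $Q=2$. In all cases the outer nodes have
skeleton degree at most $k$. Attach $M$ new leaves to each outer node and $M^2$ to
each inner node. The resulting tree is partitioned into $N$ stars, and
$n=\scO(M^2)$.

We have $\opt(Q,k)\le2k$. Indeed, query the outer nodes and predict with any
consistent labeling of cutsize at most $k$. The set $S$ of mistakes contains no
outer node, and $|\partial S|\le2k$. If it contained $i\ge1$ inner nodes, at least
$(2k+1)i-2(i-1)>2k$ skeleton edges would leave it. So $S$ consists of new leaves,
and $|S|=|\partial S|$. When $I\ge1$ we also have $N>k$ and
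$\opt(Q,N)\le Q(M+1)+N$, by querying the $I\le Q$ inner nodes and copying their
labels to their stars.

Run the learner on the all-plus labeling. Since $q<N$, some star $Z$ receives no
query with probability at least $1/N$. On this event the run is unchanged when $Z$
is flipped. So on one of these two labelings the learner makes at least $|Z|/(2N)$
expected mistakes. If $Z$ is an outer star, then $m(k)\ge M/(2N)$. If it is an
inner star, then $m(N)\ge M^2/(2N)$. Either way the ratio is $\Omega(M)$.
\end{proof}

The second limitation matches the rate in Theorem~\ref{t:refine}. It rests on a
numerical lemma. Recall that $\gamma=Q/(Q+1)$.

\begin{lemma}\label{l:num}
Let $g_0=\gamma^q/49$ and $N=\lceil g_0^{-1/2}\rceil$. Suppose that each of at most
$q$ items has a level $l\in\{1,\dots,N\}$ and weight $1/l^2$. Let $h_l$ be the total
weight of the items of level at least $l$. Then $Q/l^2-h_l>Qg_0$ for some $l\le N$.
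\end{lemma}
\begin{proof}
Otherwise $g_0+h_l/Q\ge1/l^2$ for all $l\le N+1$, where the case $l=N+1$ holds by
the choice of $N$. List the items by nondecreasing weight. Let $g_t$ be $g_0$ plus
$1/Q$ times the weight of the first $t$ items, and put $z_t=g_t^{-1/2}$. If item
$t+1$ has level $l$, then $g_t\ge g_0+h_{l+1}/Q\ge(l+1)^{-2}$, so $l\ge z_t-1$.
Suppose $z=z_t\ge3$. Using $\gamma/Q=1-\gamma$ and $z(2z-1)\le4(z-1)^2$, we get
\[
g_{t+1}\le\frac1{z^2}+\frac1{Q(z-1)^2}
=\frac1{\gamma z^2}\Bigl(1+(1-\gamma)\frac{2z-1}{(z-1)^2}\Bigr)
\le\frac1{\gamma z^2}\Bigl(1+\frac{4(1-\gamma)}z\Bigr)~.
\]
Since $(1+x)^{-1/2}\ge1-x/2$, this gives
\[
z_{t+1}\ge\sqrt\gamma\,\bigl(z_t-2(1-\gamma)\bigr)
\ge\sqrt\gamma\,z_t-4(1-\sqrt\gamma)~,
\]
that is, $z_{t+1}+4\ge\sqrt\gamma\,(z_t+4)$. As $z_0=7\gamma^{-q/2}$ and $t\le q$,
induction shows that $z_t+4\ge7\gamma^{(t-q)/2}\ge7$ throughout. So the last $g_t$
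is at most $1/9$. But it equals $g_0+h_1/Q\ge1$, a contradiction.
\end{proof}

\begin{theorem}\label{t:rate}
For all $q,Q\ge1$ we have $\rho(q,Q)\ge2+\frac1{49}(1+1/Q)^{-q}$.
\end{theorem}
\begin{proof}
Take $g_0$ and $N$ from Lemma~\ref{l:num}. Let $D$ be a large integer and
$\Lambda=D^{2N+1}$. Asymptotic notation refers to $D\to\infty$ and is uniform over
learners. For each $l=1,\dots,N$, join a common root to the hubs of $Q$
\emph{spiders of level $l$}. Such a spider consists of a hub and $D^{2l}$ legs,
each a path with $\lceil D^{2N+1-2l}/l^2\rceil$ nodes attached to the hub by one
edge. It has $(1/l^2+o(1))\Lambda$ nodes, and each leg has $o(\Lambda)$ nodes. Thus
$n=(W+o(1))\Lambda$, where $W=Q\sum_{l\le N}l^{-2}$ satisfies $Q<W<2Q$.

Consider a learner with finite ratio on this tree. Since $\opt(Q,0)=0$, on the
all-plus labeling it predicts $+1$ everywhere with probability one. Let $A$ be the
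set it queries on that labeling. Apply Lemma~\ref{l:num} to the spiders that meet
$A$, obtain a level $l$, and put $K=D^{2l-1}$.

Label with $-1$ all legs of level less than $l$ that miss $A$, and all spiders of
level at least $l$ that miss $A$. Label the other nodes with $+1$. The cutsize is at
most $Q\sum_{i<l}D^{2i}+QN\le K$ for large $D$. The learner again queries $A$ and sees
only $+1$. At most $q$ legs meet $A$, so $m(K)\ge(W-h_l-o(1))\Lambda$.

A competitor can query the $Q$ hubs of level $l$, copy their labels to their legs,
and toss fair coins elsewhere. At most $K$ legs of level $l$ contain a mistake, and
they have $\scO(D^{2N})=o(\Lambda)$ nodes in all. Hence
$\opt(Q,K)\le\frac12\bigl(W-Q/l^2+o(1)\bigr)\Lambda$. Up to $o(1)$, the ratio is
therefore at least
\[
2\,\frac{W-h_l}{W-Q/l^2}=2+2\,\frac{Q/l^2-h_l}{W-Q/l^2}\ge2+g_0~.\qedhere
\]
\end{proof}

We can now assemble the main result.

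\begin{theorem}\label{t:main}
Let $q,Q\ge1$. If $q<2Q-2$, then $\rho(q,Q)=\infty$. If $q\ge2Q-2$, then
\[
2+\tfrac1{49}\bigl(1+\tfrac1Q\bigr)^{-q}\le\rho(q,Q)\le
2+110\bigl(1+\tfrac1Q\bigr)^{-q},
\]
and in addition $\rho(q,Q)\le4$ when $Q\ge3$. The upper bounds are attained by
deterministic nonadaptive algorithms.
\end{theorem}
\begin{proof}
The lower bounds are Theorem~\ref{t:threshold} with $k=1$ and
Theorem~\ref{t:rate}. The bound $4$ is Theorem~\ref{t:block}(b). For $q\ge4Q$, use
Theorem~\ref{t:refine} and $\frac43\gamma^{-4Q}\le\frac43e^4<110$. For $q<4Q$ and
$Q\ge3$, the bound $4$ suffices, since $110\gamma^q\ge110e^{-4}>2$. For $q<4Q$ and
$Q\le2$, Theorem~\ref{t:block}(a) gives ratio $6$, and
$110\gamma^q\ge110(2/3)^7>4$.
\end{proof}

Finally, randomization gets below ratio $2$ only if the budget grows with the tree.
Since $\opt(Q,K)\le\opt(1,K)$, it is enough to treat $Q=1$.

\begin{theorem}\label{t:log}
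For every $\eta\in(0,1)$ there are $c>0$ and arbitrarily large trees on which every
learner with ratio $2-\eta$ against one query, even randomized and adaptive, needs
a budget $q\ge c\log n$.
\end{theorem}
\begin{proof}
Choose an integer $B\ge2$ with $\frac B{2(B-1)}+B^{-2}\le\frac1{2-\eta/2}$. For
$l=1,\dots,R$, attach to a common root a \emph{class} of $K_l=B^{3l}$ legs, each a
path with $B^{2(R-l)}$ nodes. Class $l$ has $M_l=B^{2R+l}$ nodes, and
$n\le2B^{3R}$. A competitor can query the root, toss fair coins on classes
$1,\dots,l$, and copy the label of the root to the other classes. This gives
\[
\opt(1,K_l)\le\tfrac12\sum_{i\le l}M_i+K_lB^{2(R-l-1)}\le\frac{M_l}{2-\eta/2}~.
\]
On the all-plus labeling the learner predicts $+1$ everywhere with probability one,
and some class $l$ receives no query with probability at least $1-q/R$. Flipping
that class gives $m(K_l)\ge(1-q/R)M_l$. Hence $(1-q/R)(2-\eta/2)\le2-\eta$, which
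implies $q\ge\eta R/4$.
\end{proof}

\begin{remark}
Theorems~\ref{t:rate} and~\ref{t:log} use the case $K=0$, which is also part
of~(\ref{e:old}). It says that the learner makes no mistakes on a constant
labeling, as is true of every mincut predictor. We do not claim these two bounds for
learners that only have to compete at $K\ge1$. Theorem~\ref{t:threshold} does not
use $K=0$.
\end{remark}

\section{Efficient implementation}\label{s:impl}
The partition is found by binary search on the least key $\kappa\le n^2+n$, with the
usual bottom-up test for tree partitioning (see~\cite{fz17}). Scan $T$ in
postorder. Whenever the remaining subtree of the current node has key at least
$\kappa$, mark the node and detach the subtree. The detached sets are disjoint and
connected, and their keys are at least $\kappa$.

Conversely, every connected set $X$ with key at least $\kappa$ contains a marked
node. Otherwise $X$ would still lie in the remaining subtree of its top node when
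that node is scanned, and the node would be marked. So the test finds the maximum
number of disjoint connected sets with key at least $\kappa$. Any $p$ of them can
be grown to a partition of $V$ by a breadth-first visit, which does not decrease
keys. Each test takes linear time, as do computing the centroids and propagating the
labels. Thus \blk\ runs in time $\scO(n\log n)$ and linear space, and so does \vote.

For \refine, the value $a_v(\lambda)$ is computed in time proportional to one plus
the number of children of $v$. Both $\sigma_v$ and the first integer at which $a_v$
reaches $\theta_i$ are found by binary search. Each of the $r$ steps therefore takes
$\scO(n\log n)$ arithmetic operations, for a total of $\scO(qn\log n)$.

\section{Conclusions and open problems}\label{s:concl}
On trees, competing with $Q$ queries at all cutsizes requires exactly $2Q-2$
queries when $Q\ge2$. Beyond this threshold the optimal deterministic ratio
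approaches $2$ at the rate $(1+1/Q)^{-q}$. With $\scO(Q+\log n)$ queries, some of
them random, any fixed ratio above $1$ can be reached.

Three questions remain. First, for $Q\ge3$ we only know that $\rho(2Q-2,Q)$ lies in
$(2,4]$. Second, we have not optimized the dependence on $\varepsilon$ in
Theorem~\ref{t:vote}. Third, the algorithm of~\cite{cgvz10} builds its query set
incrementally, whereas ours need the budget in advance, and \refine\ and \vote\ also
take $Q$ as a parameter. It would be useful to know the best trade-off available
to a single ordering of the nodes.

\end{document}
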